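\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\med}[1]{\langle #1 \rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\T}{{\rm T}\,}
\newcommand{\K}{{\cal K}}
\newcommand{\PP}{{\sf P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{The Thermodynamic Limit in Mean Field Spin Glasses with Noncommuting Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the quenched free energy per site of a quantum mean field spin
glass has an infinite volume limit, at every temperature. The spins have finite
dimension, and the two body couplings are independent, identically distributed,
centered Gaussian, and symmetric in law under the exchange of the two sites. The
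terms of the interaction need not commute. In particular, the result holds for
the Heisenberg spin glass of Bray and Moore, for any value of the spin, and in
any uniform field. The limit is the sum of the ground state energy of a
classical vector spin glass, and of the free energy of one spin in a Bose bath,
evaluated at a solution of self-consistency equations. When these equations have
several solutions, we do not determine which one is selected. The ground state
energy per site also converges.
\end{abstract}
\newpage

\section{Introduction}

The purpose of this paper is to establish the thermodynamic limit for quantum
mean field spin glasses whose interaction terms do not commute. The standard
example is the Heisenberg version of the Sherrington-Kirkpatrick model \cite{SK},
introduced by Bray and Moore \cite{BM}, and studied further in \cite{SY},
\cite{GPS}. We treat all models with finite dimensional spins, a homogeneous one
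body term, and independent identically distributed centered Gaussian two body
couplings, symmetric in law under the exchange of the two sites.

For classical spins, interpolation gave the existence of the limit \cite{GT},
and Guerra's broken replica symmetry bound \cite{G}, which Talagrand proved to
be sharp \cite{T}. The paper \cite{G} ends by asking for the extension of these
methods to other disordered systems. For classical vector spins this has been
achieved in \cite{Pa}, and without any convexity assumption in \cite{BCHIM}.

In the quantum case, the limit was obtained in \cite{Cr}, and variational
formulas in \cite{AB}, \cite{MW}, for a classical random interaction in a
transverse field. Such a model is a classical model of paths, with positive
weights. In Guerra's sum rule, the overlap of a path with itself enters with the
sign opposite to that of the overlap between replicas, but positivity allows one
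to fix it by a constraint. For noncommuting interactions the weights are not
positive, and this step fails. There are recent results on the fermionic
Sachdev-Ye-Kitaev model \cite{GPSZ}, \cite{He}, where no replica symmetry
breaking is expected, and on the relation between quantum p-spin ground states
and a classical Parisi formula \cite{Bh}. To our knowledge, the existence of the
limiting free energy was open for the Heisenberg model.

We use interpolation only for the frozen magnetizations, which are classical
variables. We separate them from the fluctuations in the manner of Thouless,
Anderson and Palmer \cite{TAP}, \cite{BC}, following the rigorous approach of
\cite{Su}, \cite{CPS}. We add a small reward for large magnetizations, and
choose a magnetization profile that attains the {\it upper} limit of the
pressure. The fluctuations around this profile form an auxiliary system. If its
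pressure is within $\eps$ of the upper limit, then its overlap is $O(\eps)$,
because further freezing would collect a larger reward. The cavity method
\cite{ASS} then shows that one more spin increases the logarithm of the partition
function by at least the upper limit, minus $o(\eps)$. Therefore, once the
pressure is close to its upper limit, it cannot move away again.

The cavity computation requires that the histories of different spins commute,
on the average. We prove this by a variant of the maximum principle argument of
Maldacena, Shenker and Stanford \cite{MSS}, which needs no factorization
hypothesis. For classical models, the representation of the limit as a critical
value, through the cavity method, appears in \cite{CM}.

In Section 2 we define the model. Section 3 describes the two auxiliary problems
which enter the expression of the limit. In Section 4 we state the main results,
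and reduce them to two theorems on the auxiliary system. The first is proved in
Section 5. Section 6 contains the bound on commutators, and its consequences.
The second theorem is proved in Section 7. We close with some open problems.

\section{The basic definitions for the quantum spin glass model}

Each site $i=1,\dots,N$ carries a copy of $\mathbb C^n$. We fix Hermitian
$n\times n$ matrices $S=(S^1,\dots,S^D)$ and $h$. A subscript $i$ denotes the
action at site $i$. The couplings $J_{ij}$, $i<j$, are independent copies of a
centered Gaussian real $D\times D$ matrix $J$, such that $J^T$ has the same law
as $J$. We put $J_{ji}=J_{ij}^T$, $J_{ii}=0$. For a family $X=(X_i)$ of vectors,
whose components are numbers or operators at site $i$, let
\begin{equation}
U(X)=\frac1{\sqrt N}\sum_{i<j}X_i\cdot J_{ij}X_j .
\end{equation}
The Hamiltonian and the quenched pressure are
\begin{equation}\label{H}
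H_N=-U(S)-\sum_ih_i,\qquad \alpha_N(\beta)=N^{-1}E\log\Tr e^{-\beta H_N}.
\end{equation}
In the Heisenberg model, the $S^a$ are spin matrices, and $J$ is a Gaussian
multiple of the identity. Other examples are obtained by taking independent
entries on the diagonal of $J$, or in the whole matrix.

For $D\times D$ matrices we write $R:R'=\sum R^{ab}R'^{ab}$, and
$\Xi R=E(JRJ^T)$. The linear map $\Xi$ is symmetric, commutes with
transposition, and preserves positive semidefinite matrices. For classical
configurations $x,x'$, with bounded entries,
\begin{equation}\label{cov}
E\,U(x)U(x')=\frac N2\,R:\Xi R+O(1),\qquad R=\frac1N\sum_ix_ix_i'^T .
\end{equation}

Let $\|{\bf J}\|$ be the operator norm of the block matrix $(J_{ij}/\sqrt N)$.
It has bounded moments, and exceeds a suitable constant $C_0$ with exponentially
small probability. For any operators,
\begin{equation}\label{norm}
\Bigl\|\frac1{\sqrt N}\sum_{i,j}X_i\cdot J_{ij}Y_j\Bigr\|
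\le\|{\bf J}\|\Bigl(\sum\|X_i^a\|^2\Bigr)^{1/2}\Bigl(\sum\|Y_j^a\|^2\Bigr)^{1/2}.
\end{equation}
In particular, a modification of $l$ sites changes the energy by at most
$C(1+\|{\bf J}\|)\sqrt{lN}$. We use freely the Gibbs variational principle, with
the von Neumann entropy ${\cal S}$, and Gaussian concentration. ``With high
probability'' means with probability tending to one.

For a Gibbs state $\rho=e^B/\Tr e^B$, we put $\med A=\Tr\rho A$, and
$A(z)=\rho^{-z}A\rho^z$. Thus $z=\tau\in[0,1)$ is imaginary time, and $z=it$ is
real time. The symbol T orders the operators by decreasing $\tau$. H\"older's
inequality and the Dyson expansion give
\begin{equation}\label{dyson}
|\med{\T A_1(\tau_1)\cdots A_l(\tau_l)}|\le\prod_p\|A_p\|,\qquad
\frac{\Tr e^{B+V}}{\Tr e^B}=\med{\T e^{\int_0^1V(\tau)d\tau}} .
\end{equation}
For operators, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ a Schatten
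norm. For functions on $[0,1]$, $\|\cdot\|$ is the $L^2$ norm. A configuration
$x$ is identified with a step function, so that $\|x\|^2=N^{-1}\sum|x_i|^2$.

\section{The classical problem and the one site problem}

For a configuration $x$, let $g_N(x)=N^{-1}E\max_\pi U(\pi x)$, where $\pi$ runs
over the permutations of the sites.

\begin{lemma}\label{lg}
There is a function $g$ on $L^2([0,1];\mathbb R^D)$, depending only on the law of
its argument, such that $g_N(x)-g(x)\to0$, uniformly over $x$ with entries in a
given bounded set. With high probability, $\max_\pi U(\pi x)=Ng(x)+o(N)$ for all
such $x$. Moreover, $g$ is Lipschitz on bounded sets, and $g+C\|\cdot\|^2$ is
convex.
\end{lemma}

By (\ref{norm}), the last two properties hold for $g_N$, uniformly in $N$. So it
is enough to prove convergence for finitely valued $x$, with converging
frequencies. Independent diagonal terms change $Ng_N$ by $O(\sqrt N)$, and remove
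the $O(1)$ in (\ref{cov}). If $R:\Xi R\ge0$ for all real $R$, as in the examples
above, this form is convex, and Slepian's inequality shows that $Ng_N$ is
superadditive at fixed rational frequencies, as in \cite{GT}. In general we use
\cite[Theorem 2.4]{BCHIM}. It states, in particular, that for bounded vector
spins with covariance $N\xi(R)$, $\xi$ any admissible polynomial, the quenched
pressure of the configurations with prescribed empirical measure converges, at
every temperature, if that measure converges. The entropy is $O(N)$, so that the
ground state energy converges too. The statement with high probability follows by
concentration, since on a finite grid there are polynomially many orbits.

Now let us describe one spin in a Bose bath. Let $\K$ be the set of the functions
\begin{equation}\label{K}
Q(\tau)=\int e^{-\tau\omega}M(d\omega),\qquad0<\tau<1,
\end{equation}
extended with period one. Here $M$ is a measure with values in the positive
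semidefinite $D\times D$ matrices, with $M(-d\omega)=e^{-\omega}M(d\omega)^T$, and
$\tr M(\mathbb R)\le4\sum_a(1+\|S^a\|)^2$. These functions are uniformly bounded
and analytic in a strip. Hence the convex set $\K$ is compact in $L^2$, and the
evaluations at $0<\tau<1$ are continuous on it. It lies in the real Hilbert space
${\cal Q}$ of the $L^2$ functions with $Q(\tau)^*=Q(\tau)$,
$Q(1-\tau)=Q(\tau)^T$. On ${\cal Q}$ we have the real symmetric form
$$(Q,Q')=\int_0^1Q(\tau):\Xi Q'(\tau)\,d\tau .$$

\begin{definition}
For $Q\in\K$, $m$ in a fixed bounded convex subset of $\mathbb R^D$, and a
Hermitian $n\times n$ matrix $k$, put $X=S-m$, and
\begin{equation}\label{z}
e^{\psi(Q,m,k)}=\tr e^k\,\Bigl\langle\T\exp\frac12\iint
X(\tau)\cdot\Xi Q(\tau-\tau')X(\tau')\,d\tau d\tau'\Bigr\rangle ,
\end{equation}
where the state is $e^k/\tr e^k$, and the exponential is defined by its series.
We call $\sigma=\nabla_k\psi$ the density matrix of the spin. Its two point
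function $\Phi^{ab}(\tau)$ is obtained by inserting $X^a(\tau)X^b(0)$ in the
right hand side, and dividing by $e^\psi$.
\end{definition}

Notice that the derivative of $\psi$ with respect to $Q$, in the direction $Q'$,
is $\frac12(\Phi,Q')$.

\begin{lemma}\label{lone}
The function $\psi$ is real, and convex in $k$, the matrix $\sigma$ is a density
matrix, and $0\le\psi-\log\tr e^k\le C$. Around each point $(Q_0,m_0,k_0)$, the
functions $\psi-\log\tr e^{k_0}$, $\sigma$, $\Phi(\tau)$ are holomorphic and
bounded on a complex ball, with the $L^1$ norm on $Q$. The radius and the bound
do not depend on the point. In particular, $\psi,\sigma,\Phi$ are uniformly
Lipschitz.
\end{lemma}

In fact, $\Xi Q$ is again of the form (\ref{K}). If its measure is atomic,
$\Xi Q$ is the thermal covariance of a linear combination of oscillators, and of
classical Gaussian variables for $\omega=0$. Then (\ref{z}) is the partition
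function of the spin linearly coupled to them, divided by that of the bath. This
gives the first assertions, the lower bound being the Peierls-Bogoliubov
inequality. They extend to $\K$ by approximation. By (\ref{dyson}), the right
hand side of (\ref{z}) is entire, and bounded by
$\tr e^{k_0}\exp(C\|Q\|_{L^1}+\|k-k_0\|)$. The rest follows from Cauchy's
estimates, and the lower bound.

\section{The main results}

\begin{theorem}\label{main}
For the model (\ref{H}), with any $n,D,S,h$, and any centered Gaussian $J$ having
the same law as $J^T$, the limit
$$\alpha(\beta)=\lim_{N\to\infty}\alpha_N(\beta)$$
exists for every $\beta>0$. Moreover,
$N^{-1}\log\Tr e^{-\beta H_N}\to\alpha(\beta)$ almost surely, and the ground
state energy per site converges, in the mean and almost surely, to
$-\lim_{\beta\to\infty}\alpha(\beta)/\beta$.
\end{theorem}

In the next statement, we absorb $\beta$ in $J$ and $h$.

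\begin{theorem}\label{form}
Under the same assumptions, there are $Q\in\K$, a bounded function $m$, and a
square integrable function $y$, from $[0,1]$ to $\mathbb R^D$, such that, with
$k=h+y\cdot(S-m)$,
\begin{gather}
\alpha(1)=g(m)+\int_0^1\psi(Q,m,k)\,du-\frac14(Q,Q),\label{value}\\
m=\tr\bigl(\sigma(Q,m,k)S\bigr),\qquad Q=\int_0^1\Phi(Q,m,k)\,du.\label{self}
\end{gather}
Moreover, $y$ is a subgradient of $g$ at $m$, in the sense that, for some $C$,
and all bounded continuous $v$,
\begin{equation}\label{tap}
g(m+v(m,y))\ge g(m)+\int_0^1y\cdot v(m,y)\,du-C\|v(m,y)\|^2 .
\end{equation}
\end{theorem}

For $m=y=0$, the second equation in (\ref{self}) is that of Bray and Moore. The
dependence on replica symmetry breaking is through the classical function $g$.
We do not claim that the solution is unique.

We begin the proof with three small modifications of the model.

Firstly, we enlarge the space of each site by $3^D$ {\it pointer states},
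labelled by $v\in\{-1,0,1\}^D$, on which $S=v$, and $h=-\Lambda$. The Hamiltonian
preserves the set of the sites in a pointer state, and their labels. By
(\ref{norm}), the partition function is multiplied by a factor between $1$ and
$\sum_l\binom Nl3^{Dl}\exp(-\beta\Lambda l+C\beta(1+\|{\bf J}\|)\sqrt{lN})$.
Therefore, the change of $\alpha_N(\beta)$ tends to zero as $\Lambda\to\infty$,
uniformly in $N$, and locally uniformly in $\beta>0$. From now on, $n,S,h$ refer
to the enlarged model.

Secondly, for a state $\rho$, with one site marginals $\rho_i$, and
magnetizations $x_i=\tr\rho_iS$, we define, for $0<\delta<1$,
$$
{\cal F}_t(\rho)={\cal S}(\rho)+t\bigl(-\Tr\rho H_N+\delta N\|x\|^2\bigr),
\qquad f_N(t)=N^{-1}E\max_\rho{\cal F}_t(\rho).
$$
Clearly, $|f_N(t)-\alpha_N(t)|\le Ct\delta$.

Thirdly, the function $f(t)=\limsup_Nf_N(t)$ is convex. We choose a point of
differentiability arbitrarily close to $\beta$, and absorb it in $J,h,\delta$.
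So we may assume that $f'(1)$ exists, and we write $f_N=f_N(1)$, $f=f(1)$. In
order to prove that $\alpha_N(\beta)$ converges, it is enough to show that
$f_N\to f$.

Let us call a state {\it clustering} if
$$\Delta(\rho)\equiv N^{-2}\sum_{i\ne j}\|\rho_{ij}-\rho_i\otimes\rho_j\|_1^2\le N^{-1/4}.$$
The following is the known decorrelation by measurement, see \cite{BH}.

\begin{lemma}\label{lpin}
For every state $\rho$ there is a finite mixture $\sum p_s\rho^s$, which agrees
with $\rho$ outside a set of at most $\sqrt N$ sites, and satisfies
$\sum p_s{\cal S}(\rho^s)\ge{\cal S}(\rho)-C\sqrt N$, and
$\sum p_s\Delta(\rho^s)\le CN^{-1/2}$.
\end{lemma}

To see this, measure the sites in random order, with a fixed informationally
complete measurement. By the chain rule, there is a set of fewer than $\sqrt N$
sites such that, given their outcomes $s$, the average mutual information between
two other outcomes is at most $CN^{-1/2}$. Let $\rho^s$ be the conditional state,
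with the measured sites made maximally mixed. Pinsker's inequality gives the
bound on $\Delta$. The entropy bound holds because the measured sites, and the
outcomes, have entropy $O(\sqrt N)$.

Suppose that $\|{\bf J}\|\le C_0$, and that $\rho$ maximizes ${\cal F}_t$. The
reward is convex, so that the average of ${\cal F}_t(\rho^s)$ is within $o(N)$ of
the maximum. Hence all components, up to a total weight $o(1)$, are clustering,
and maximize up to $o(N)$. The same holds for the Gibbs states considered below.

Along a subsequence on which $f_N\to f$, choose such a component for
${\cal F}_1$. The empirical distribution of its marginals $\rho_i$ is a random
point of a compact space. Let $\nu$ belong to the support of a limit law. Let
$r(u)$, $u\in[0,1]$, be a family of density matrices with distribution $\nu$, and
put
$$m(u)=\tr r(u)S,\qquad g_0=g(m)+\delta\|m\|^2 .$$
By Lemma \ref{lg}, there is $y\in L^2$ such that, for all $m'\in L^2$,
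\begin{equation}\label{subg}
g(m')+\delta\|m'\|^2\ge g_0+\int y\cdot(m'-m)\,du-C\|m'-m\|^2 .
\end{equation}
Here $C$, and a bound on $\|y\|$, do not depend on $\Lambda,\delta$. We put
$k(u)=h+y(u)\cdot(S-m(u))$.

\begin{definition}
Divide $[0,1]$ into $L$ equal intervals, and let $r_\ell,m_\ell,y_\ell$ be the
averages on the $\ell$-th interval, and $k_\ell=h+y_\ell\cdot(S-m_\ell)$. Give the
sites independent uniform labels $\ell_i\in\{1,\dots,L\}$, and let $I_\ell$ be
the class of the sites with label $\ell$. Let $\Gamma^q$ be an orthonormal basis
of the Hermitian $n\times n$ matrices, and
$$
X_i=S_i-m_{\ell_i},\qquad
\hat c_\ell^q=\frac LN\sum_{i\in I_\ell}(\Gamma_i^q-\tr r_\ell\Gamma^q),\qquad
|\hat c|^2=\frac1L\sum_{\ell,q}(\hat c^q_\ell)^2 .
$$
The {\it band system}, and its pressure, are defined by
\begin{equation}\label{B}
B_N=U(X)+\sum_i(k_{\ell_i})_i-\frac K2N|\hat c|^2+Ng_0,\qquad
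\gamma_N=N^{-1}E\log\Tr e^{B_N}.
\end{equation}
Its mean square overlap is
${\cal R}_N=N^{-2}\sum_{i\ne j}\sum_{a,b}\med{X_i^aX_j^b}^2$.
\end{definition}

In the following, $C$ never depends on $N$, $L$, or the parameter $\eps$ below,
while $o(1)$ refers to $N\to\infty$, with everything else fixed. By concentration
and (\ref{norm}), $N^{-1}\log\Tr e^{B_N}-\gamma_N\to0$ in probability, and
$\gamma_{N+1}-\gamma_N\to0$.

\begin{theorem}\label{tcomp}
There are $K$, independent of $L$, and numbers $\eta_L\to0$, such that
\begin{equation}\label{c1}
\limsup_N\gamma_N\ge f-\eta_L,\qquad
E{\cal R}_N\le C(f_N-\gamma_N+\eta_L)^2+o(1),
\end{equation}
and, for each $t\in[\frac12,2]$, with high probability,
\begin{equation}\label{c2}
N^{-1}\log\Tr\exp\bigl(tB_N+tN|\hat c|^2\bigr)\le f_N(t)+\eta_L+o(1).
\end{equation}
\end{theorem}

\begin{theorem}\label{tinc}
There are a number $a$, an exponent $\theta>0$, and a function $\zeta(\eps)$,
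vanishing as $\eps\to0$, with the following property. For small $\eps$, for
$L\ge L(\eps)$, and for all large $N$ such that $\gamma_N\ge f-\eps$,
\begin{equation}\label{inc}
a-C\eps^{1+\theta}\le(N+1)\gamma_{N+1}-N\gamma_N\le a+\zeta(\eps).
\end{equation}
Moreover, $a=g_0+\int\psi(Q,m,k)du-\frac14(Q,Q)$, for some $Q\in\K$ with
$\sigma(Q,m,k)=r$, and $\int\Phi(Q,m,k)du=Q$.
\end{theorem}

The main results follow from these two theorems. Call $D_N$ the increment in
(\ref{inc}), so that
$$\gamma_{N+1}-\gamma_N=(D_N-\gamma_N)/(N+1).$$
Take $\eps$ small, and $L$ so large that $\eta_L\le\eps^2$. If $a<f$, then
$D_N\le f-2\eps$ whenever $\gamma_N\ge f-\eps$, and $\gamma_N$ decreases by at
least $\eps/(N+1)$ at each such step. Hence $\limsup\gamma_N\le f-\eps$, which
contradicts (\ref{c1}).

So $a\ge f$, and $\gamma_N$ cannot decrease while it lies in
$[f-\eps,f-\eps/4]$. It exceeds $f-\eps/4$ infinitely often, and its steps tend
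to zero. Therefore $\gamma_N\ge f-\eps/2$ for all large $N$. By (\ref{c2}),
$\liminf f_N\ge f-\eps$. This proves that $f_N\to f$. Since (\ref{inc}) now holds
for all large $N$, we also have $f+\eta_L\ge a-C\eps^{1+\theta}$, and thus $a=f$.

Almost sure convergence follows from concentration. The ground state energy per
site differs from $-(\beta N)^{-1}\log\Tr e^{-\beta H_N}$ by at most
$\beta^{-1}\log n$. This completes the proof of Theorem \ref{main}.

For Theorem \ref{form}, we remove the three modifications in the equality $f=a$.
The functions $m$ are uniformly bounded, and the $y$ are bounded in $L^2$. Along
a subsequence, the law of $(m,y)$ converges, and $Q$ converges in $\K$. The
pointer states contribute to $e^\psi$ a term which vanishes locally uniformly in
$y$, as $\Lambda\to\infty$. We have $|\psi|\le C(1+|y|)$, and $\sigma,\Phi$ are
bounded, uniformly in $\Lambda$. So (\ref{value}), (\ref{self}) hold in the
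limit, and (\ref{subg}) gives (\ref{tap}).

\section{Comparison with the band system}

Here we prove Theorem \ref{tcomp}. We first show that the marginals of a
clustering state can be permuted at no cost, with the {\it same} couplings. The
argument is the uniform concentration of \cite{Su}, \cite{CPS}. Put
$$W_t(\rho)={\cal S}(\rho)+t\bigl(\Tr\rho\,U(S)-U(x)\bigr).$$

\begin{lemma}\label{lperm}
Fix $t$. With high probability, for every clustering $\rho$, and every
permutation $\pi$, there is a clustering $\rho'$ with
$\|\rho'_i-\rho_{\pi(i)}\|\le2N^{-1/8}$ for all $i$, and
$W_t(\rho')\ge W_t(\rho)-o(N)$.
\end{lemma}

Let $\kappa=N^{-1/8}$, and take a $\kappa$-net of the density matrices, with at
most $(C/\kappa)^{n^2}$ points. For each assignment of points of the net to the
sites, consider the maximum of $W_t$ over the clustering states whose marginals
are within $\kappa$ of the assigned ones. For each such state, $W_t$ is Gaussian,
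with variance at most $CN\kappa^2$. By concentration and a union bound, all these
maxima are within $CN\kappa\sqrt{\log(1/\kappa)}$ of their means. The means are
invariant under permutations, and the lemma follows.

Next we need a property of the classical model. Let $\bar x$ be obtained from $x$
by averaging over each class $I_\ell$.

\begin{lemma}\label{lband}
Fix $L$. With high probability, for all $x$ with entries in a given bounded set,
$$U(x-\bar x)\le N\bigl(g(x)-g(\bar x)\bigr)+o(N).$$
\end{lemma}

We condition on the labels, and may assume that the entries belong to a finite
grid. Let ${\cal O}$ be the orbit of $x-\bar x$ under the permutations that
preserve the classes. There are polynomially many orbits, so that, by
concentration, it is enough to prove, uniformly in $x$,
\begin{equation}\label{sup}
Ng_N(x)\ge Ng_N(\bar x)+E\max_{b\in{\cal O}}U(b)-o(N).
\end{equation}

We start with a disorder chaos estimate, by the argument of Lata\l a and
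Chatterjee \cite{Ch}. Take two copies of the couplings, with correlation $s$, and
sample $b,b'$ from the two Gibbs measures on ${\cal O}$, with weights
$e^{\gamma U}$. Let $R$ be their overlap, and
$\phi(s,\lambda)=E\med{\exp\lambda N|R|^2}$. For $s=0$, the samples are
independent and uniform. Since they are centered in each class, $ER=0$, and
Azuma's inequality shows that $\phi(0,\lambda)$ is bounded for small $\lambda$.
Integration by parts gives
$$\partial_s\phi=\gamma^2E\med{e^{\lambda N|R_{11}|^2}(C_{11}-C_{12}-C_{21}+C_{22})},$$
where $C_{pq}$ is the covariance (\ref{cov}) between the $p$-th replica of $b$
and the $q$-th replica of $b'$. All overlaps $R_{pq}$ have the same law, and
$|C_{pq}|\le C(N|R_{pq}|^2+1)$. By rearrangement,
$\partial_s\phi\le C\gamma^2(\partial_\lambda\phi+\phi)$. Hence
$\phi(s_0,\lambda)$ is bounded for some $s_0,\lambda>0$, and
$u(s)=E\med{|R|^2}$ tends to zero at $s=s_0$. The Hermite expansion shows that
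$u$ is a power series with nonnegative coefficients, of bounded sum. Thus
$u(s)\to0$ for every $s<1$.

Let $\mu_J$ be the conditional expectation of the second Gibbs measure, given the
first couplings. Then
$$E\mu_J^{\otimes2}(|R|^2)=u(s^2),\qquad
E\mu_J(U)\ge s\bigl(E\max_{\cal O}U-CN/\gamma\bigr).$$
For $\kappa>0$, let ${\cal M}$ be the maximum of $\mu(U)$, over the probability
measures on ${\cal O}$ with $\mu^{\otimes2}(|R|^2)\le\kappa^2$. Letting $s\to1$,
$\gamma\to\infty$, after $N$, we find $E{\cal M}\ge E\max_{\cal O}U-o(N)$.

Each $\mu(U)$ has variance at most $CN\kappa^2+O(1)$. Therefore, with high
probability, the analogues of ${\cal M}$ for all the at most $L^N$ rearrangements
of the classes are within $CN\kappa\sqrt{1+\log L}$ of $E{\cal M}$. Choose the
rearrangement which maximizes $U(\pi\bar x)$, and add to $\pi\bar x$ a vector $b$
distributed according to the corresponding optimal $\mu$. The result is a
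permutation of $x$. The mean of the mixed term is at most $CN\sqrt\kappa$, by
(\ref{norm}), because $\|\mu(b)\|^2=\mu^{\otimes2}(\tr R)\le C\kappa$. Since
$\kappa$ is arbitrary, (\ref{sup}) follows.

Now let $\rho$ be any clustering state. Put $b=x-\bar x$,
$c=\Tr\rho\,\hat c$, and let $m^L$ be the configuration $(m_{\ell_i})$. We regard
$c$ and $\bar x$ also as step functions on the $L$ intervals. Up to $o(N)$,
\begin{align}\label{id}
{\cal S}(\rho)+t\Tr\rho B_N=W_t(\rho)+t\Bigl[&U(x-m^L)+\sum_i\tr\rho_ih
+N\!\int y\cdot(\bar x-m^L)du\nonumber\\
&-\frac K2N\Tr\rho|\hat c|^2+Ng_0\Bigr].
\end{align}
We have $\|\bar x-m^L\|\le C\|c\|+o(1)$, and $\|c\|^2\le\Tr\rho|\hat c|^2$. By
(\ref{norm}), Lemma \ref{lband}, and (\ref{subg}), up to $o(1)$,
\begin{gather*}
N^{-1}U(x-m^L)\le g(x)-g(\bar x)+C\|b\|\|c\|+C\|c\|^2,\\
g_0+\int y\cdot(\bar x-m^L)du\le g(\bar x)+\delta\|x\|^2-\delta\|b\|^2+C\|c\|^2+\eta_L/2,
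\end{gather*}
where $\eta_L\to0$ accounts for $\|m-m^L\|$. By Lemmas \ref{lg} and \ref{lperm},
applied to the permutation which maximizes $U(\pi x)$,
$$W_t(\rho)+t\Bigl[\sum_i\tr\rho_ih+Ng(x)+\delta N\|x\|^2\Bigr]\le Nf_N(t)+o(N).$$
Choosing $K$ large, in terms of $\delta$, we obtain, with high probability, for
all clustering states,
\begin{equation}\label{key}
\frac1N\bigl({\cal S}(\rho)+t\Tr\rho B_N\bigr)
+t\Bigl(\frac\delta2\|b\|^2+\Tr\rho|\hat c|^2\Bigr)\le f_N(t)+\eta_L+o(1).
\end{equation}

Lemma \ref{lpin}, applied to the Gibbs state of $tB_N+tN|\hat c|^2$, now gives
(\ref{c2}). Applied to the Gibbs state of $B_N$, it shows that all components, up
to a weight $o(1)$, are clustering, and satisfy
$$\|x-m^L\|^2\le C(f_N-\gamma_N+\eta_L)+o(1).$$
By convexity, ${\cal R}_N$ is at most the average of $2\|x-m^L\|^4$ over the
components, plus $o(1)$. This is the second bound in (\ref{c1}).

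Finally, fix $\eta>0$. By the choice of $\nu$, for infinitely many $N$, and with
probability bounded below, there is a clustering state with
${\cal F}_1\ge N(f-\eta)$, whose marginals have empirical distribution within
$\eta$ of $\nu$, in the quadratic Wasserstein distance. Since
$U(x)\le Ng(x)+o(N)$, it satisfies
$W_1+\sum\tr\rho_ih+Ng_0\ge N(f-C\eta)$. By Lemma \ref{lperm}, we can arrange its
marginals to be close to $r_{\ell_i}$, within $\eta+\|r-r^L\|+o(1)$ in mean
square, where $r^L$ is the step function $(r_\ell)$. Then the remaining terms in
(\ref{id}) are at most $CN(\eta+\|r-r^L\|)$ in absolute value. For
$\Tr\rho|\hat c|^2$ we use clustering. Concentration gives the first bound in
(\ref{c1}), after enlarging $\eta_L$.

\section{A bound on commutators, and the phases of the band system}

For a Gibbs state $\rho=e^B/\Tr e^B$, put
$\|Y\|_\#=\|\rho^{1/4}Y\rho^{1/4}\|_2$.

\begin{lemma}\label{lmss}
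Let $B$ be any Hermitian matrix, and let $A_1,\dots,A_N$ be commuting Hermitian
matrices, of norm at most one. Then
\begin{equation}\label{mss}
\frac\pi2\int\sum_{i,j}\bigl\|[A_i(it),A_j]\bigr\|_\#^2\,\frac{dt}{\sinh^2\pi t}
\le\sum_{i,j}\bigl\|[[B,A_i],A_j]\bigr\| .
\end{equation}
\end{lemma}

As in \cite{MSS}, consider
$$F(z)=\sum_{i,j}\Tr\bigl(\rho^{1/2}A_i(z)A_j\rho^{1/2}A_i(z)A_j\bigr).$$
It is analytic, bounded on $0\le\Re z\le\frac12$, and $F(\frac12-z)=F(z)$. With
$Z=\sum_iA_i\rho^{1/2}A_i$, we have
$$\sum_{i,j}\|A_i(it)A_j\|_\#^2=\Tr\bigl(Z(it)Z\bigr)\le\Tr Z^2=F(0).$$
Therefore, the harmonic function $u=F(0)-\Re F$ satisfies
$$u(it)\ge\frac12\sum_{i,j}\|[A_i(it),A_j]\|_\#^2 ,$$
and is nonnegative on both sides of the strip. It vanishes at $0$. The Poisson
kernel of the strip is $\sin2\pi x/(\cosh2\pi t-\cos2\pi x)$. By Fatou's lemma,
$\partial_xu(0)$ is at least the left hand side of (\ref{mss}). On the other
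hand, since $A_iA_j=A_jA_i$,
$$\partial_xu(0)=\sum_{i,j}\Tr\bigl(\rho^{1/2}[[B,A_i],A_j]\rho^{1/2}A_iA_j\bigr),$$
and the lemma follows.

We apply this to $B=B_N$, for fixed $L$. Let us call the disorder {\it
admissible} if $\|{\bf J}\|\le C_0$, and $||I_\ell|/N-1/L|\le N^{-1/3}$. For one
site operators, the right hand side of (\ref{mss}) is then $O(N^{3/2})$.

Let $\Omega$ be the compact space of the points
$\xi=((Q_\ell),(c_\ell),w)$, with $Q_\ell\in\K$, $c_\ell$ a Hermitian matrix, $w$
real, and $\|c_\ell\|,|w|\le C$. We put $Q=L^{-1}\sum Q_\ell$, and regard $c$ as
a step function. Let $p$ be a polynomial in $Q_\ell^{ab}(\tau)$, $c_\ell^q$, $w$.
A {\it realization} $\hat p$ is obtained by the replacements
$$
Q_\ell^{ab}(\tau-\tau')\to\frac LN\sum_{i\in I_\ell}X_i^a(\tau)X_i^b(\tau'),\qquad
c_\ell^q\to\hat c_\ell^q(\tau),\qquad w\to B_N/N .
$$
In each monomial, we require that $\tau\ne\tau'$ in the first replacement, and
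that each time carries at most two operators. In particular, $\hat e=U(X)/N$ is,
up to $o(1)$ in norm, a realization of the bounded function
\begin{equation}\label{e}
e=w-g_0-\frac1L\sum_\ell\tr k_\ell(r_\ell+c_\ell)+\frac K2\|c\|^2 .
\end{equation}

\begin{lemma}\label{lphase}
There are probability measures $\PP_N$ on $\Omega$, depending on the disorder,
such that, for every realization, uniformly in the admissible disorder,
\begin{gather}
\med{\T\hat p}=\int p\,d\PP_N+o(1),\label{ph1}\\
\avg\Bigl(|\med{\T O\hat p}|^2-C\int|p|^2d\PP_N\Bigr)_+=o(1).\label{ph2}
\end{gather}
Here $O$ is one of $\Gamma_i^q(\tau)$, $X_i^a(\tau)X_i^b(\tau')$,
$(X_i^aX_j^b)(\tau)$, with times not used in $\hat p$, and the average is over
its site indices.
\end{lemma}

It is enough to show that every sequence of admissible systems has a subsequence
along which these statements hold with a fixed measure. Indeed, the correlations
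at rational times determine a measure on $\Omega$, and $\PP_N$ can be chosen as a
measurable approximate best fit to them.

Let $A[\varphi]=\int\varphi(t)A(it)dt$, where $\varphi$ is a linear combination of
complex translates of Gaussians. Then $A[\varphi](z)=A[\varphi_z]$, where
$\varphi_z(t)=\varphi(t+iz)$, and the norm of this operator is bounded uniformly
in $N$. We call these operators, and $B_N/N$, {\it smooth}.

The first step is to make all operators smooth. For a one site operator,
$[U(X),A_i]=\sum_a[X_i^a,A_i]\phi_i^a$, with
$\phi_i=N^{-1/2}\sum_jJ_{ij}X_j$, and $\sum_{i,a}(\phi_i^a)^2\le CN$. Hence
$\avg_i\|[B_N,A_i]\rho^{1/2}\|_2^2$ is bounded. So, if $\varphi$ is a centered
Gaussian density of width $\eta$, the operators $Y_i=A_i-A_i[\varphi]$ satisfy
$\avg_i\|Y_i\rho^{1/2}\|_2^2=O(\eta^2)$. By interpolation,
$$\|Y\rho^s\|_{1/s}\le\|Y\|^{1-2s}\|Y\rho^{1/2}\|_2^{2s},\qquad0<s\le1/2 .$$
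Every operator in our correlations has a positive power of $\rho$ on at least one
side. By H\"older's inequality, we can replace each of them by $A[\varphi]$, with
an average error which vanishes as $\eta\to0$, uniformly in $N$.

The second step is to commute them. If $W,W'$ are products of smooth operators,
then, for any $Y$,
$$|\Tr\rho WYW'|\le\|W(-1/4)\|\,\|W'(1/4)\|\,\|Y\|_\# .$$
Apply Lemma \ref{lmss} to $A_i=\Gamma_i^{q_i}$, and average over the choices of
the $q_i$. We obtain
$\avg_{i,j}\|[A_i[\varphi],A'_j[\varphi']]\|_\#\to0$, for all one site $A,A'$.
Also, $B_N/N$ commutes with each smooth operator up to $O(1/N)$. Consequently,
smooth operators with independently summed site indices can be interchanged
inside any such expectation, with vanishing average error.

Now consider the $*$-algebra generated by $B_N/N$, $\hat c_\ell^q[\varphi]$, and
$$\hat Q_\ell^{ab}[\varphi,\varphi']=\frac LN\sum_{i\in I_\ell}X_i^a[\varphi]X_i^b[\varphi'] .$$
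Along a subsequence, all its expectations converge. By the second step, the
limit state has a commutative GNS representation. So it is a probability measure
on the spectrum, where the generators are continuous functions, bounded by their
norms.

The identity $\Tr\rho YA=\Tr\rho A(1)Y$, together with the second step, gives at
each point of the spectrum
\begin{equation}\label{kms}
Q_\ell^{ab}[\varphi,\varphi']=Q_\ell^{ba}[\varphi'_1,\varphi],\qquad
c_\ell[\varphi]=c_\ell[\varphi_1].
\end{equation}
Thus the entire functions $z\mapsto Q_\ell[\varphi_z,\varphi'_z]$, and
$z\mapsto c_\ell[\varphi_z]$, have period one. They are bounded on vertical
strips, and therefore constant. It follows that
$c_\ell[\varphi]=c_\ell\int\varphi$. The form $Q_\ell$ is translation invariant,
positive, and bounded on $L^1\times L^1$. By Bochner's theorem and (\ref{kms}),
it has the kernel $Q_\ell(i(t-t'))$, with $Q_\ell\in\K$. In this way we get a
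measure $\PP$ on $\Omega$.

In a smoothed monomial, we bring together the two operators with the same site
index, keeping their order, and sum over that index. Letting $N\to\infty$, and
then $\eta\to0$, we obtain (\ref{ph1}).

For (\ref{ph2}), with $O$ at a single time, we shift this time to zero, smooth
and commute as above, and apply the Schwarz inequality. For
$O=X_i^a(\tau)X_i^b(\tau')$, suppose that (\ref{ph2}) fails. Then, along a
subsequence, there is a set of sites, of positive density, on which the real or
the imaginary part of $\med{\T O\hat p}$ has a constant sign, and exceeds
$C'\int|p|d\PP$ by a fixed amount, where $C'$ is the uniform bound on $\K$. Add
the averages over this set to the generators. The construction gives one more
coordinate in $\K$, so that the average of $\med{\T O\hat p}$ over the set is at
most $C'\int|p|d\PP+o(1)$ in modulus. This is a contradiction.

\section{The increments of the band system}

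We come to Theorem \ref{tinc}. For $Q\in\K$, and a function $c$ on $[0,1]$ with
Hermitian values, define
$$
P(Q,c)=g_0-\frac14(Q,Q)+\int_0^1\Bigl(\psi(Q,m,k-Kc)+K\tr rc+\frac K2\tr c^2\Bigr)du .
$$
This is strongly convex in $c$. Its minimizer $c(Q)$ solves
$\sigma(Q,m,k-Kc)=r+c$, and for every $c$
\begin{equation}\label{mon}
\|c-c(Q)\|\le\|\sigma(Q,m,k-Kc)-r-c\| .
\end{equation}
Put $A(Q)=P(Q,c(Q))$, and $e_0=f'(1)-g_0-\int\tr hr\,du$. Let
$$
d(Q)=\Bigl\|\int\Phi(Q,m,k-Kc(Q))du-Q\Bigr\|,\qquad
d'(Q)=\|c(Q)\|+\Bigl|\frac12(Q,Q)-e_0\Bigr| ,
$$
and let ${\cal Z}$ be the compact subset of $\K$ where $d=d'=0$. None of these
objects depends on $L$.

\begin{lemma}\label{lloj}
Suppose that ${\cal Z}$ is not empty. Then the function $\psi(Q,m,k)$ on $[0,1]$
is the same for all $Q\in{\cal Z}$, and $A$ has a constant value $a$ on
${\cal Z}$. There are $\eta_0>0$, and $0<\theta\le1$, such that
$$|A(Q)-a|\le C\,d(Q)^{1+\theta}\qquad\hbox{for $Q\in\K$ with $d'(Q)\le\eta_0$.}$$
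\end{lemma}

Here the pointer states are used. For $Q\in{\cal Z}$, we have
$r=\sigma(Q,m,k)$. The matrices $k$ and $X$ act as scalars on each pointer state
$v$. Hence
$$\log r_{vv}=k_{vv}+\frac12(v-m)\cdot\Bigl(\int\Xi Q\,d\tau\Bigr)(v-m)-\psi(Q,m,k).$$
Subtract these equations for two points of ${\cal Z}$. We obtain a polynomial in
$v$, of degree two, which vanishes on $\{-1,0,1\}^D$, and so everywhere. At $v=m$
this says that the two values of $\psi$ agree. Since $(Q,Q)=2e_0$ on ${\cal Z}$,
the function $A$ is constant there.

By Lemma \ref{lone}, and the implicit function theorem, which applies uniformly
in $u$, the function $A$ extends analytically to a neighborhood in ${\cal Q}$ of
each point of $\K$. Its gradient has norm at most $Cd(Q)$ on $\K$. It depends
only on $\Xi Q$, so we may restrict it to the functions with values in the range
of $\Xi$. There the form $(\cdot,\cdot)$ is given by an invertible operator. The
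Hessian of the remaining part of $A$ is bounded on $L^1\times L^1$. Therefore it
has a bounded kernel, and is compact on $L^2$.

We can now apply the \L ojasiewicz-Simon inequality \cite{FM}. If an analytic
function on a Hilbert space has a critical point $Q_0$, where its Hessian is
Fredholm, then $|A(Q)-A(Q_0)|\le C\|\nabla A(Q)\|^{1+\theta}$ near $Q_0$, for some
$0<\theta\le1$. Cover ${\cal Z}$ by finitely many such neighborhoods. Outside
them $d+d'\ge2\eta_0$, for some $\eta_0>0$, and the claimed bound is trivial.

Now fix a small $\eps$. Take $L$ so large that $\eta_L$, and the $L^2$ errors of
the step approximations of $r,m,k$, are at most $\eps^2$. Consider large $N$,
with $\gamma_N\ge f-\eps$. By (\ref{c1}), there are infinitely many of them, and
\begin{equation}\label{R}
E{\cal R}_N+E{\cal R}_{N+1}\le C\eps^2 .
\end{equation}
We write $\bar\PP=E\PP_N$, and denote by $\zeta(\eps)$ various quantities which
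vanish with $\eps$, uniformly in $L$. The disorder which is not admissible
contributes $o(1)$ to all the following expectations.

\begin{lemma}\label{lenergy}
Outside a set of $\bar\PP$-measure $o(1)$, we have $\|c\|^2\le3\eps$, and
$|e-e_0|\le\zeta(\eps)$. Moreover,
\begin{equation}\label{en}
\Bigl|\int\bigl(e-\tfrac12(Q,Q)\bigr)d\bar\PP\Bigr|
+\int\bigl(e-\tfrac12(Q,Q)\bigr)^2d\bar\PP\le C\eps^2 .
\end{equation}
\end{lemma}

Let $p$ be $\|c\|^2$, or $\pm w$. By (\ref{dyson}), (\ref{ph1}), and convexity,
for fixed $s,\lambda>0$,
$$
\log\int e^{sp}d\PP_N=\log\frac{\Tr e^{B_N+s\hat p}}{\Tr e^{B_N}}+o(1)
\le\frac s{\lambda N}\log\frac{\Tr e^{B_N+\lambda N\hat p}}{\Tr e^{B_N}}+o(1).
$$
We use (\ref{c2}), and let $s\to\infty$ after $N$. With $\lambda=1$ we get the
bound on $c$. With $\lambda=\sqrt\eps$ we get
$\pm w\le(f(1\pm\lambda)-f+3\eps)/\lambda$. Since $f'(1)$ exists, (\ref{e}) gives
the bound on $e$.

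Next, integrate by parts the couplings in the first factor of
$E\med{\T\hat e(\tau)\hat p}$. The derivative of the Gibbs weight inserts
$\int(X_i^aX_j^b)(\tau')d\tau'$. After the sum over $i<j$, this realizes
$\frac12(Q,Q)p$. The derivative of the normalization gives a sum of terms
$N^{-2}\sum_{i<j}\med{X_i^aX_j^b}\med{\T(X_i^cX_j^d)(\tau)\hat p}$. A factor
$\hat e$ inside $\hat p$ contributes only $O(1/N)$ by its explicit dependence on
$J$. For $p=1$, the normalization terms are at most $CE{\cal R}_N$. In general,
(\ref{ph2}) and (\ref{R}) give
$$\Bigl|\int\bigl(e-\tfrac12(Q,Q)\bigr)p\,d\bar\PP\Bigr|
\le C\eps\Bigl(\int p^2d\bar\PP\Bigr)^{1/2}+o(1).$$
The choice $p=e-\frac12(Q,Q)$ completes the proof of (\ref{en}).

Let us define
$$V_\ell(\xi)=g_0+\psi(Q,m_\ell,k_\ell-Kc_\ell)+K\tr r_\ell c_\ell+\frac K2\|c\|^2-\frac e2 .$$
By Lemma \ref{lone}, the oscillation of $V_\ell$ on $\Omega$ is at most $C$.

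\begin{lemma}\label{lcav}
We have
\begin{gather}
\Bigl|D_N-\frac1L\sum_\ell E\log\int e^{V_\ell}d\PP_N\Bigr|\le C\eps^2,\label{cav}\\
\int\bigl(\|c-c(Q)\|^2+d(Q)^2\bigr)d\bar\PP\le C\eps^2.\label{stat}
\end{gather}
\end{lemma}

Add a site $0$, with label $\ell$. Up to $O(1/N)$ in norm,
\begin{align*}
B_{N+1}=B_N&+(k_\ell)_0+g_0+\frac1{\sqrt{N+1}}\sum_jX_0\cdot J_{0j}X_j\\
&-\frac{\hat e}2+\frac K2|\hat c|^2-K\sum_q(\Gamma_0^q-\tr r_\ell\Gamma^q)\hat c_\ell^q .
\end{align*}
Let $Y=\Tr e^{B_{N+1}}/\Tr e^{B_N}$, and let $E_0$ be the average over the
$J_{0j}$. Expand $Y$ by (\ref{dyson}), around $B_N+(k_\ell)_0$, and apply Wick's
formula. Each contraction produces a realization of $\Xi Q(\tau-\tau')$, and the
series converges uniformly in $N$. By (\ref{ph1}),
\begin{equation}\label{EY}
E_0Y=\int e^{V_\ell}d\PP_N+o(1).
\end{equation}

Put $\chi=Y/E_0Y$, and let $E_\ell$ be the expectation given the label of the new
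site. We introduce
$$\eps_\ell^2=E_\ell\chi^{-1}-1=E_\ell\bigl((\chi-1)^2/\chi\bigr).$$
As a function of the standard Gaussian variables defining the $J_{0j}$,
$F=\log Y$ satisfies
$$|\nabla F|^2\le\frac CN\sum_{j,a,b}\med{X_0^aX_j^b}_{N+1}^2\le C .$$
By exchangeability, the mean of the middle term is $O(E{\cal R}_{N+1})$. The
Maurey-Pisier inequality \cite{Pi} states that
$E_0e^F\,E_0e^{-F}\le E_0\exp(\pi^2|\nabla F|^2/8)$. Therefore
\begin{equation}\label{epsl}
L^{-1}\sum_\ell\eps_\ell^2\le C\eps^2 .
\end{equation}
All moments of $\chi$ are bounded, because $F$ is Lipschitz. Since $D_N=E\log Y$,
and $0\le-E_\ell\log\chi\le\eps_\ell^2$, we obtain (\ref{cav}).

For (\ref{stat}), we express the fact that the new site is a typical member of
its class. Let $O_0$ be $X_0^a(\tau)X_0^b(0)$, or
$\Gamma_0^q-\tr r_\ell\Gamma^q$, and let $\hat O$ be its average over the class
$\ell$. Correspondingly, let $\Psi(\xi)$ be
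$$\Phi^{ab}(\tau)-Q_\ell^{ab}(\tau),\qquad\hbox{or}\qquad\tr(\sigma-r_\ell-c_\ell)\Gamma^q,$$
with $\Phi,\sigma$ evaluated at $(Q,m_\ell,k_\ell-Kc_\ell)$. For a polynomial $p$
in the $Q_{\ell'},c_{\ell'}$, put
$\Theta=\med{\T(O_0-\hat O)\hat p}_{N+1}$. By exchangeability,
$E_\ell\Theta=o(1)$.

Let $\PP_N^\ell$ be the probability measure proportional to $e^{V_\ell}\PP_N$.
The expansion which gave (\ref{EY}) gives also
$$
E_\ell\,\chi\Theta=E\!\int\Psi p\,d\PP_N^\ell+o(1),\qquad
E_\ell\,\chi\med{\T\widehat{|p|^2}}_{N+1}=E\!\int|p|^2d\PP_N^\ell+o(1).
$$
By Lemma \ref{lphase}, for the system with $N+1$ sites, we have
$|\Theta|^2\le C\,\Re\med{\T\widehat{|p|^2}}_{N+1}$, up to a bounded error which
vanishes in probability. Hence, by the Schwarz inequality,
$$
\Bigl|E\!\int\Psi p\,d\PP_N^\ell\Bigr|=|E_\ell(\chi-1)\Theta|+o(1)
\le C\eps_\ell\Bigl(E\!\int|p|^2d\PP_N^\ell\Bigr)^{1/2}+o(1).
$$
Let $p$ approximate the complex conjugate of $\Psi$, uniformly on $\Omega$. Since
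$\PP_N\le C\PP_N^\ell$, we find
$\int|\Psi|^2d\bar\PP\le C\eps_\ell^2+o(1)$. We integrate over $\tau$, average
over $\ell$ by (\ref{epsl}), and replace the step approximations by $r,m,k$. Now
(\ref{mon}), and the Lipschitz bounds of Lemma \ref{lone}, give (\ref{stat}).

We can now finish the proof of Theorem \ref{tinc}. By Lemmas \ref{lenergy} and
\ref{lcav}, we have $d+d'\le\zeta(\eps)$, outside a set of $\bar\PP$-measure
$\zeta(\eps)$. Since $\eps$ is arbitrary, and $\K$ is compact, ${\cal Z}$ is not
empty. Let $a,\eta_0,\theta$ be given by Lemma \ref{lloj}. Then $a$ has the form
stated in the theorem. The same two lemmas, with Chebyshev's inequality, give
$\bar\PP(d'>\eta_0)\le C\eps^2$, for small $\eps$.

Up to $O(\eps^2)$, the average of $V_\ell$ over $\ell$ is
$P(Q,c)+\frac14(Q,Q)-\frac e2$, and $P(Q,c)\ge A(Q)$. So (\ref{cav}), Jensen's
inequality, and (\ref{en}) give
$$
D_N\ge\int A(Q)\,d\bar\PP-C\eps^2
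\ge a-C\int d(Q)^{1+\theta}d\bar\PP-C\eps^2\ge a-C\eps^{1+\theta}.
$$

For the upper bound, fix $Q_0\in{\cal Z}$, and put
$V^0_\ell=g_0+\psi(Q_0,m_\ell,k_\ell)-e_0/2$. The average of these numbers is
$a+O(\eps^2)$, and $|V_\ell-V_\ell^0|\le C$. Outside a set of $\bar\PP$-measure
$\zeta(\eps)$, the point $Q$ is within $\zeta(\eps)$ of ${\cal Z}$, while $\|c\|$
and $|e-e_0|$ are at most $\zeta(\eps)$. By the first assertion of Lemma
\ref{lloj}, $L^{-1}\sum_\ell\int|V_\ell-V_\ell^0|d\bar\PP\le\zeta(\eps)$. Since
$$\log\int e^{V_\ell}d\PP_N\le V_\ell^0+C\int|V_\ell-V_\ell^0|\,d\PP_N,$$
we conclude from (\ref{cav}) that $D_N\le a+\zeta(\eps)$.

\section{Conclusions and outlook}

We have shown that quantum mean field spin glasses, with finite dimensional
spins, and symmetric Gaussian two body couplings, have a limiting free energy at
every temperature, without any positive path representation. The limit splits
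into a classical glassy part, and a self-consistent one site part. The decisive
estimate is (\ref{key}). It bounds the overlap of the band system by the distance
of its pressure from the upper limit, so that the errors in the cavity method are
of higher order than this distance.

Several questions are left open. The most important is to find a variational
principle, which selects the physical solution of (\ref{self}), (\ref{tap}). Our
argument gives no rate of convergence, because the profile is chosen by
compactness. It would also be desirable to treat noncommuting p-spin
interactions, for which Lemma \ref{lmss} is available, but the band system
contains terms of all lower degrees.

\end{document}
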